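# A dichotomy for Euclidean stop location with individual radii on fixed semialgebraic networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a fixed closed semialgebraic network in the plane, defined over the rationals. The stop location problem asks for the fewest points of $T$ meeting a given family of disks of arbitrary radii. Assuming FPT ≠ W[1], we characterize the networks on which this problem is polynomially solvable: they are those on which self-avoiding chains of tangent disks have bounded length. Unconditionally, these are exactly the networks whose finite subsets have Delaunay graphs of bounded treewidth. On them the discrete weighted, bicriteria and median variants are polynomial too. For three sufficiently long segments forming a triangle, the problem is polynomial if the side lengths have rational ratios, and NP-hard otherwise.

## 1 Introduction

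Consider a track network $T$ in the plane and a finite set of demand points, each with its own radius. A stop *covers* a demand point if their Euclidean distance is at most this radius. The *stop location problem* asks for a smallest set of stops on $T$ covering all demand points. Its decision version is that of the weighted $k$-center problem with centers on $T$.

On one straight track the covering matrix has the consecutive ones property [SHLW02]. Schöbel [Sch05] solves such covering problems, and a bicriteria variant, by shortest paths. Several straight tracks give a matrix $(A^1|\dots|A^G)$ whose blocks have this property. The shortest path approach extends under an additional condition on the blocks [Sch05], but two arbitrary blocks are already NP-hard. So is stop location when the network is part of the input, see [MSW06]. This leaves open what happens on a *given* network, where only the demand varies.

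Algorithms are known for a few shapes. Wang and Zhang [WZ14] treat center and median objectives on one line. Mammana, Mecke and Wagner [MMW04] treat two lines meeting at a sufficiently large angle. Bhattacharya et al. [BCD+15] handle two parallel lines with individual radii and two perpendicular lines with a common radius. They leave open individual radii on perpendicular lines, and the case of more than two lines.

Here we classify all semialgebraic networks. These include finite unions of segments, lines, circular arcs and polynomial splines with rational data, with arbitrary crossings and switches. The criterion comes from a walk: from a point of $T$, pass through a tangent disk to a second point of tangency, continue on the other side of the track, and so on. If self-avoiding walks of this kind have bounded length, stop location on $T$ is polynomial. If not, a polynomial algorithm would imply FPT = W[1]. The hardness results use individual radii.

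The number of tracks and the topology of the network do not determine the answer. Inside the square $[-10,10]^2$, the two coordinate axes and the line $3x+4y=12$ form a polynomial network. Replacing the third line by $x+y=1$ makes the problem NP-hard.

Our main step is to bound the treewidth of Delaunay graphs on networks with short chains. The algorithm then adapts the Voronoi separator technique of Marx and Pilipczuk [MP22]. The lower bound starts from the tiling problem of Marx and Sidiropoulos [MS14]. Using FPT ≠ W[1] to classify polynomial solvability follows Grohe [Gro07].

Section 2 gives the notation and the main theorem. Section 3 proves the treewidth bound, Section 4 contains the algorithm, and Section 5 proves hardness. Explicit networks are discussed in Section 6, and open questions in Section 7.

## 2 Basic properties

A *network* is a closed semialgebraic set $T\subseteq\mathbb R^2$ of dimension one, defined over $\mathbb Q$. Disks are closed and have positive radius. We use standard facts on semialgebraic sets from [BPR06, Dri98]: cell decomposition, piecewise monotonicity of functions, uniform finiteness and effective quantifier elimination.

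**(SL$_T$)** Given disks with rational centers and radii, find a smallest set $S\subseteq T$ meeting all of them, if one exists.

Our algorithm solves a more general problem. Its input is a set $C\subseteq T$ of $n$ candidates with rational costs $c_s\ge0$, a nonempty set $Q$ of rational demand points with nondecreasing penalty functions $f_q$, and an integer $k$.

**(GSL$_T$)**
$$\min\Big\{\sum_{s\in S}c_s+\sum_{q\in Q}f_q(d(q,S)) \;:\; S\subseteq C,\ 1\le|S|\le k\Big\}.$$

The candidates have algebraic coordinates of bounded degree, and each $f_q$ is given by its rational values at the distances to the candidates. Step functions give weighted covering. With zero costs and varying $k$, they give all efficient points of the bicriteria problem (number of stops against covered weight). Tabulated distances give median problems.

(SL$_T$) reduces to (GSL$_T$). Indeed, a useful stop can be moved along $T$, without leaving any disk, to one of the nodes defined next or to an isolated intersection of $T$ with an input circle.

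We remove finitely many *nodes* from $T$ so that the rest splits into finitely many *tracks*. Each track is an arc, open in $T$, which is

- straight, or
- circular, or
- the graph of an analytic function $f$ on which neither $f''$ nor the derivative of the curvature vanishes.

We arrange that each track is parametrized by one of the two coordinates, called the *position*. It is thus linearly ordered and has two sides. All of this is defined over $\mathbb Q$.

A *chord* of a disk $D$ is a maximal subarc of a track contained in $D$, provided that it does not extend to an end of the track. The disk *touches* $T$ at $p$ if $\{p\}$ is a chord.

**Lemma 1**

1. *A disk has at most one chord on each track. If its boundary is tangent to the track at a point of a chord, then this chord is a single point, and the intersection has multiplicity exactly two.*
2. *Let $I,I'$ be disjoint nonempty unions of chords of $D$. Some disk $D'\subseteq D$ meets both $I$ and $I'$ and touches $T$ at every point of $D'\cap(I\cup I')$.*
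3. *For each $p$, only finitely many disks touch $T$ at $p$ and at a second point. Only finitely many disks touch $T$ at three points.*

Proof: 1. A circle meets a track not contained in it at most three times, counted with multiplicity. This classical fact is clear for straight and circular tracks. On a graph, the equation of the circle becomes $g(x)=x^2+f^2+\alpha+\beta x+\gamma f=0$, and
$$g''/f''=2\big(f+(1+f'^2)/f''\big)+\gamma .$$
The bracket is the height of the center of curvature, whose derivative does not vanish. So $g''$ has at most one zero, which is simple, and Rolle's theorem gives the bound.

Every chord accounts for at least two zeros. A one-point chord has even multiplicity. A longer chord with a tangency accounts for at least four zeros, since a tangency at its endpoint has odd multiplicity. This proves part 1.

2. Take a smallest disk $D'\subseteq D$ meeting both sets. If a point of $I$ were interior to $D'$, we could shrink $D'$ towards a point of $I'\cap D'$, and vice versa. So $D'\cap(I\cup I')$ lies on the boundary of $D'$. It contains no arc, for otherwise a whole track carrying a chord of $D$ would lie in $D$.

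3. Fix $p$ and a side. Let $r(p')$ be the radius of the circle through $p'$ that is tangent at $p$ on this side. Second touching points are strict local minima of the semialgebraic function $r$ on the tracks, so there are finitely many.

Suppose infinitely many disks touch at three points. Then there is a smooth nonconstant family of circles $|x|^2+\alpha_t+\langle\beta_t,x\rangle=0$ with smoothly varying touching points $p_1(t),p_2(t),p_3(t)$. Differentiating and using tangency gives $\dot\alpha_t+\langle\dot\beta_t,p_j(t)\rangle=0$ for three noncollinear points. Hence the family is constant, a contradiction. QED

A *chain of length $k$* consists of distinct points $p_0,\dots,p_k$ and disks $D_1,\dots,D_k$ such that $D_i$ touches $T$ at $p_{i-1}$ and $p_i$ and contains no other $p_j$. The disks may overlap, and they may cross $T$ elsewhere. Let $\kappa(T)$ be the supremum of the lengths of chains. Its finiteness does not depend on the choice of the nodes.

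For a finite set $S$ of stops, the *Delaunay graph* $H(S)$ joins $s$ and $s'$ if some disk meets $S$ exactly in $\{s,s'\}$. With straight edges it is a plane graph.

**Theorem 1** *For every network $T$, statements (a) and (b) are equivalent, and they imply (c) and (d). If FPT ≠ W[1], all four are equivalent.*

- *(a) $\kappa(T)$ is finite.*
- *(b) The graphs $H(S)$, for finite $S\subseteq T$, have bounded treewidth.*
- *(c) (GSL$_T$) is polynomially solvable.*
- *(d) (SL$_T$) is polynomially solvable.*

We have seen that (c) implies (d). The other implications are Theorems 2, 3 and 4.

## 3 Networks with short chains

If chains are short, a walk along tangent disks soon ends or closes up. We show that stops of the first kind are close to a few special stops, and that those of the second kind lie in narrow bands. The difficulty is that stops may occur at arbitrarily many scales near a node or near infinity, and that a disk may reach one track through a gap between the stops of another. We treat all scales at once by a compactness argument.

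Two stops are *cofacial* if both lie on the boundary of a disk with no stop in its interior, or both lie on the boundary of the convex hull of $S$. They then lie on a common face of $H(S)$. A stop is *$N$-close* to another if it can be reached from it in at most $N$ cofacial steps.

A *band of width $N$* is a set $U\subseteq S$ with a nonempty closed interval $\Lambda(s)$ for each $s\in U$, such that

- stops of $U$ that are adjacent in $H(S)$ have intersecting intervals,
- no number lies in more than $N$ of the intervals, and
- some set of at most $N$ stops meets all edges with exactly one end in $U$.

The first two conditions imply that $U$ induces a graph of pathwidth less than $N$.

**Lemma 2** *Let $\kappa(T)<\infty$. There is an $N$ such that every finite nonempty $S\subseteq T$ has a set $Y$ of at most $N$ stops and at most $N$ bands of width $N$ with the following property: each stop is $N$-close to a stop of $Y$ or belongs to one of the bands.*

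Proof: We use the compactness theorem and the existence of saturated elementary extensions, see [Mar02].

*Step 1: Passing to a limit.* We work in the language of ordered fields with a predicate for $S$. Enumerate all formulas $\theta(s,t,z)$, where $s$ is a point, $t$ a number and $z$ a tuple of parameters. For fixed $z$, such a formula defines sets $\Lambda(s)=\{t:\theta(s,t,z)\}$ and $U=\{s:\Lambda(s)\ne\emptyset\}$. Let $\Phi_N$ be the assertion of the lemma for $S$ and $N$, with the extra requirement that each band is defined by one of the first $N$ formulas. This is a first-order sentence, and it implies $\Phi_{N+1}$.

Suppose that every $\Phi_N$ fails for some finite $S$. By compactness, there is a structure $M$ in which all $\Phi_N$ fail, but which satisfies every sentence that holds in $(\mathbb R,S)$ for all finite nonempty $S\subseteq T$. In particular:

- $M$ is a real closed field in which Lemma 1 holds;
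- there is no chain of length $\kappa(T)+1$;
- a definable function attains its minimum on every nonempty definable set of stops.

Let $R$ be an $|M|^+$-saturated elementary extension of $M$. It has the same three properties, and we now work in $R$. Numbers and points belonging to $M$ are called *old*.

Since all $\Phi_N$ fail, any finitely many of the following conditions on a stop can be met. By saturation, one stop $s$ meets all of them:

(∗) For no $N$ is $s$ $N$-close to an old stop, and $s$ lies in no band of finite width defined with old parameters.

In particular, $s$ is not old. We derive a contradiction.

*Step 2: Germs.* All nodes are old. Two points of a track that are not old are *equivalent* if no old point lies between them. An equivalence class containing a stop is a *germ*, and its points are *generic*. Thus every stop is old or generic.

**(G1)** *Equivalent points satisfy the same formulas of ordered fields with old parameters.*

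Indeed, such a formula defines a finite union of points and intervals of the track, and their endpoints are old.

**(G2)** *A generic point has old stops on both sides along its track, and an old stop separates it from any old point of the track. The predecessor and successor of a generic stop on its track belong to its germ.*

This holds because $M$ is an elementary substructure. The first and last stop of a track are definable, hence old. So are the first stop after, and the last stop before, any old point.

Call a disk *clean* if it contains no old stop. From (G2) and part 1 of Lemma 1 we get:

**(G3)** *If a clean disk meets a germ, the intersection is one chord. A clean disk meets at most one germ on each track.*

Suppose that a clean disk touches $T$ at generic points $p$ and $p'$. By part 3 of Lemma 1, the disk and the point $p'$ are values $D(p)$ and $\psi(p)$ of semialgebraic functions defined over $\mathbb Q$.

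**(G4)** *The function $\psi$ maps the germ of $p$ strictly monotonically onto the germ of $p'$. For every $q$ in the germ of $p$, the disk $D(q)$ is clean, touches $T$ at $q$ and $\psi(q)$ on the same sides as $D(p)$, and meets the same germs as $D(p)$.*

As $p'$ is not old, $\psi$ is not constant near $p$. It is therefore continuous and strictly monotone on an arc around $p$ with old endpoints. Both $\psi$ and its inverse preserve old points, which gives the first claim. Touching on a given side, and avoiding a given old stop, carry over from $p$ to $q$ by (G1). Finally, let $D(p)$ meet a germ $\Gamma$, and let $e(p)$ be the first point of its chord on the track of $\Gamma$. By (G1), $e(q)$ exists and compares with all old points as $e(p)$ does. So $e(q)\in\Gamma$. The same argument applies with $p$ and $q$ exchanged.

*Step 3: Links.* Two generic points are *linked* if they are the only generic points of some clean disk. This disk touches $T$ at both.

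**(G5)** *The germs met by a clean disk $D$ are connected by links whose disks lie in $D$.*

Split the generic chords of $D$ into two nonempty groups and apply part 2 of Lemma 1. The resulting disk $D'$ touches $T$ at each of its generic points. There cannot be three of them: the finitely many disks touching at three points are definable, so their touching points are old. Hence $D'$ links the two groups, which proves (G5).

Disks touching at a point on the same side are nested, so a point has at most one link on each side. A path of links through distinct points is a chain. Consequently every component of the link graph is a path or a cycle with at most $\kappa(T)+1$ points.

By (G4), each link extends to a bijection between two germs, consisting of links. Any composition $h$ of these bijections that maps a germ to itself is the identity. Otherwise (G1) would give $h(q)>q$ on the whole germ, or $h(q)<q$ on the whole germ, and the iterates of $h$ would produce an infinite component.

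The points of the component of $s$ therefore lie in distinct germs $\Gamma_1,\dots,\Gamma_\ell$, which we number along the path or cycle. Every component meeting these germs passes through them in the same way and contains exactly one point of each.

*Step 4: The component is a path.* Call the side of $\Gamma_a$ linked to $\Gamma_{a+1}$ its *forward* side. For $\Gamma_\ell$ choose an unlinked side. We claim that every stop $s'\in\Gamma_a$ is cofacial with an old stop or with a stop in some $\Gamma_b$, $b>a$.

Consider the disks tangent at $s'$ on the forward side. If none contains another stop, then $s'$ lies on the boundary of the convex hull. It is then cofacial with the lexicographically smallest stop, which is old.

Otherwise take the smallest such disk $D$ containing another stop $s''$. All stops in $D$ are cofacial with $s'$, so we may assume that $D$ is clean. By (G3) and part 1 of Lemma 1, $D\cap\Gamma_a=\{s'\}$. Disks inside $D$ can touch $s'$ only on the forward side, so none of them links $\Gamma_a$ to $\Gamma_{a-1}$. Now (G5) shows that $s''\in\Gamma_b$ with $b>a$.

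Thus $s$ is $\ell$-close to an old stop, contradicting (∗).

*Step 5: The component is a cycle.* Put $\Gamma=\Gamma_1\cup\dots\cup\Gamma_\ell$. For $q\in\Gamma$, let $\varphi(q)$ be the position of the point of $\Gamma_1$ in the component of $q$. We first show:

(∗∗) If a clean disk touches $T$ at $p\in\Gamma_a$ and $p'\in\Gamma_b$, $a\ne b$, then $\varphi(p)=\varphi(p')$.

Write the disk as $D(p)$ and let $p'=\psi(p)$, as in (G4). By (G5), the germs it meets and the links it contains form a connected subgraph of the cycle. In this subgraph $\Gamma_a$ and $\Gamma_b$ have degree one, because the disk touches them from one side. The subgraph is therefore one of the two arcs of the cycle between $\Gamma_a$ and $\Gamma_b$.

Starting at $q\in\Gamma_a$, pass through $D(q)$ to $\psi(q)$, return to $\Gamma_a$ by the links of the *other* arc, and repeat. Suppose $\varphi(\psi(p))\ne\varphi(p)$. By (G1), $\varphi$ then changes strictly, in the same direction, in every round, so all visited points are distinct. A link disk contains no further generic point. By (G4), $D(q)$ meets the germs of the return arc only in $q$ and $\psi(q)$. We obtain arbitrarily long chains, which is impossible. This proves (∗∗).

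For a stop $s'$, let $[s']$ be the closed arc from its predecessor to its successor on its track, if both exist. Put $\Lambda(s')=\varphi([s'])$. By (G2), this is defined for all stops in $\Gamma$.

Let $s's''$ be an edge of $H(S)$ with $s'\in\Gamma$ and $s''$ not old. A disk $D$ defining this edge is clean, so $s''\in\Gamma$ by (G5). We claim that
$$\Lambda(s')\cap\Lambda(s'')\ne\emptyset. \tag{1}$$
If the two stops lie in the same germ, they are consecutive by (G3), and (1) holds. Otherwise their chords in $D$ lie in $[s']$ and $[s'']$. Part 2 of Lemma 1 gives a clean disk touching both chords, and (1) follows from (∗∗).

The function $\varphi$ extends semialgebraically, continuously and strictly monotonically to disjoint open arcs $J_a\supseteq\Gamma_a$ with old endpoints. This defines $\Lambda(s')$ whenever $[s']$ lies in some $J_a$. For old numbers $\alpha<\varphi(s)<\beta$, let $U_{\alpha\beta}$ consist of the stops on these arcs with $\alpha<\varphi<\beta$. The intersection of all sets $U_{\alpha\beta}$ is $S\cap\Gamma$.

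By saturation, there are $\alpha,\beta$ and a *finite* set $Y_0$ of old stops such that $\Lambda$ is defined on $U=U_{\alpha\beta}$, and (1) holds for all edges with $s'\in U$ and $s''\notin Y_0$. Indeed, if every such choice had a counterexample, there would be one with $s'\in\Gamma$ and $s''$ not old. By shrinking $(\alpha,\beta)$ we also achieve $U\cap Y_0=\emptyset$.

Each number lies in at most $3\ell$ intervals $\Lambda(s')$. An edge that leaves $U$ and avoids $Y_0$ has, by (1), an end whose interval contains $\alpha$ or $\beta$. So $U$ is a band of width $|Y_0|+6\ell$. It is defined with old parameters and contains $s$, contradicting (∗). QED

**Theorem 2** *If $\kappa(T)<\infty$, the graphs $H(S)$, for finite $S\subseteq T$, have bounded treewidth.*

Proof: Apply Lemma 2. For each band, add to $Y$ at most $N$ stops meeting all edges that leave it. Then $|Y|\le N+N^2$. Delete all stops that are $N$-close to $Y$. Each component of the remaining graph $H'$ lies in one band, so $H'$ has treewidth less than $N$.

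By the grid theorem [RS86], a graph of sufficiently large treewidth contains a subdivided wall of any prescribed size. In the drawing of $H(S)$ on the sphere, a large wall has $|Y|+1$ large subwalls whose perimeters bound disjoint discs containing them. One of these discs avoids $Y$. Remove the $N+1$ outer concentric cycles of this subwall. Cofacial stops cannot lie strictly on different sides of a cycle, so the remaining wall lies in $H'$. Its size is thus bounded in terms of $N$, and so is the treewidth of $H(S)$. QED

## 4 An algorithm for networks of bounded treewidth

Let all graphs $H(S)$ have treewidth at most a constant $w$, and put $b=2w+8$. The optimal set $S$ is unknown, so we enumerate all regions that could occur in a decomposition of its Voronoi diagram, following the idea of [MP22].

Choose a rational triangle with $C\cup Q$ in its interior. Take it so large that each demand point is closer to every candidate than to any corner. Let $C^+$ and $S^+$ arise by adding the three corners.

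A *spoke* is a segment from the circumcenter of three points of $C^+$ to one of them, or one of three fixed half-lines leading from the corners into the interiors of their outer normal cones. There are $O(n^3)$ spokes. We shift the demand points symbolically so that none lies on a spoke. Let $\mathcal X$ be the family of all sets $Q\cap P$, where $P$ is a region whose boundary is a union of at most $b$ spokes. This family has polynomial size and can be listed in polynomial time.

In the table below, $V(X,Y,j)$ is the cost of serving $X$ when the stops in $Y$ are free and $j$ further stops may be opened.

**Algorithm 1**

Input: An instance of (GSL$_T$).

Output: An optimal solution.

Step 1. For all $X\in\mathcal X$, all $Y\subseteq C$ with $|Y|\le b$, and $0\le j\le k$, set $V(X,Y,j)=\sum_{q\in X}f_q(d(q,Y))$. This is $\infty$ if $Y=\emptyset\ne X$.

Step 2. In each of $3(n+3)$ rounds, lower every $V(X,Y,j)$, if possible, to the least value
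$$\sum_{s\in Z}c_s+V(X_1,Y_1,j_1)+V(X_2,Y_2,j_2),$$
where $X$ is the disjoint union of $X_1$ and $X_2$, $Z=(Y_1\cup Y_2)\setminus Y$, and $j_1+j_2+|Z|\le j$.

Step 3. Output the union of the sets $Z$ used to obtain $V(Q,\emptyset,k)$.

**Theorem 3** *Under condition (b) of Theorem 1, Algorithm 1 solves (GSL$_T$) in polynomial time.*

Proof: We may assume $k\le n$. The table has polynomial size. Each geometric test involves a bounded number of algebraic numbers of bounded degree, so the running time is polynomial.

Costs are nonnegative and penalties are nondecreasing. By induction, each finite entry is therefore at least the cost of serving $X$ by $Y$ and the at most $j$ stops opened for this entry. It remains to show that the optimum is reached.

Let $S$ be optimal. Cut each Voronoi cell of $S^+$ along the spokes from its site to its vertices. For a corner, also cut along its half-line. Call the union of the two pieces adjacent to a Voronoi edge a *kite*. The kites tile the plane and correspond to the edges of $H(S^+)$. Their adjacency across spokes is the medial graph of $H(S^+)$.

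The graph $H(S^+)$ has treewidth at most $w+3$, hence branchwidth at most $w+4$. For a connected plane graph with at least two edges, the carving width of the medial graph is twice the branchwidth [ST94]. So the set of kites can be split recursively into two parts, down to single kites, such that each part $K$ is bounded by at most $b$ spokes.

Let $X(K)\in\mathcal X$ be the set of demand points in $K$. Let $Y(K)$ consist of the stops of $S$ having kites both in $K$ and outside $K$. Each of them lies on a bounding spoke, so $|Y(K)|\le b$.

Every stop has at least three kites. For a single kite $K$, the set $Y(K)$ therefore contains a nearest stop of each point of $X(K)$. Along the recursion, each stop enters $Z$ exactly once, namely at the smallest part containing all its kites. There are fewer than $3(n+3)$ kites, so Step 2 reaches the cost of $S$. QED

## 5 Networks with long chains

A long chain lets us simulate many parallel tracks. Consider copies $0,\dots,K$ of the real line, called *levels*. A *brick* is either an interval on one level, or a pair of intervals with the same midpoint on two consecutive levels. All endpoints are integers, and intervals may be single points.

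**Lemma 3** *Given a chain of length $K$ with algebraic data and an integer $L$, one can identify $[-L,L]$ on each level $i$ with a small arc around $p_i$ so that the following holds. For each brick inside $[1-L,L-1]$ one can compute a disk with rational center and radius such that*

- *the disk contains the brick, and each of its points on these arcs is within $3/8$ of the brick on the same level;*
- *for a brick on one level, the disk meets $T$ only on the arc of that level.*

*The time per brick is polynomial in $\log L$, with a factor computable from the chain.*

Proof: Write $D_i=\{g_i\le0\}$ with $g_i(x)=|x-z_i|^2-r_i^2$. Let $u$ and $u'$ be local coordinates on the tracks at $p_{i-1}$ and $p_i$. By part 1 of Lemma 1,
$$g_i=Au^2+O(u^3)\quad\text{and}\quad g_i=A'u'^2+O(u'^3),\qquad A,A'>0.$$

Let $\lambda$ be a nonzero affine function vanishing at $p_{i-1}$ and $p_i$. Its derivatives $B,B'$ along the two tracks are nonzero, because a secant of a circle is not tangent to it. Starting with $\sigma_0=1$, scale $\lambda$ so that $B=A\sigma_{i-1}$, and put $\sigma_i=B'/A'$. For a small $\eta>0$, identify the number $t$ on level $i$ with the point of local coordinate $\sigma_i\eta t$ near $p_i$.

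Enlarge the intervals of a brick on levels $i-1$ and $i$ by $1/4$ at each end. Let $\tau$ be their midpoint and $\rho,\rho'\ge1/4$ their half-lengths. Choose an affine function $\mu$ with $\mu(p_{i-1})=1$ and $\mu(p_i)=0$, and set
$$g=g_i-2\eta\tau\lambda+\eta^2\Big(A\sigma_{i-1}^2(\tau^2-\rho^2)\,\mu+A'\sigma_i^2(\tau^2-\rho'^2)(1-\mu)\Big).$$
For small $\eta$, the set $\{g\le0\}$ is a disk. On level $i-1$,
$$g=A\sigma_{i-1}^2\eta^2\big((t-\tau)^2-\rho^2+O(\eta L^3)\big), \tag{2}$$
and the analogous formula holds on level $i$. On any other level $j$ we have $g=g_i(p_j)+O(\eta L)$, where $g_i(p_j)>0$.

For a brick on one level, take the disk whose diameter joins the ends of the enlarged interval. It satisfies an estimate of the form (2). It also lies within distance $O(\eta L)$ of the chain point, where $T$ consists of one track.

All implied constants are computable from the chain. Taking $\eta$ to be a small constant times $L^{-3}$ makes the error in each endpoint less than $1/16$. Rounding center and radius with $O(\log L)$ bits keeps it below $1/8$. QED

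We reduce from *Grid Tiling with ≤*. Here nonempty sets $P_{ij}\subseteq\{1,\dots,n\}^2$ are given for $1\le i,j\le k$. One has to choose $(a_{ij},b_{ij})\in P_{ij}$ with $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$. A polynomial-time reduction from Clique shows that this problem is NP-hard, and W[1]-hard with parameter $k$; see [MS14] and [CFK+15, Section 14.4].

**Lemma 4** *From an instance of Grid Tiling with ≤ one can construct, in polynomial time, bricks on $4k$ levels with coordinates $O(kn^2)$. Among them are pairwise disjoint one-level bricks, called slots, such that the instance is solvable if and only if all bricks can be hit by choosing one integer point in each slot.*

Proof: Let $N=n^2$. List $P_{ij}$, with repetitions, as $(a_{ij}(x),b_{ij}(x))$ for $x=1,\dots,N$. Slot $(v,h)$ is the interval $10Nv+[1,N]$ on level $h$. The point chosen in it has a *value* in $\{1,\dots,N\}$.

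For cell $(i,j)$ put $v=2(i+j)$ and $h=2(i-j+k)$, and create the following slots:

- a main slot $(v,h)$ and two auxiliary slots $(v,h\pm1)$;
- if $i<k$, a connector $(v+1,h+1)$ towards cell $(i+1,j)$;
- if $j<k$, a connector $(v+1,h-1)$ towards cell $(i,j+1)$.

All these slots are distinct. Each connector lies on an odd level, between auxiliary slots of the two cells it joins.

Let $x$ be the value of a main slot $(v,h)$, and $x'$ that of an auxiliary slot $(v,h')$ of the same cell. For $\xi,\xi',\zeta\in\{0,\dots,N+1\}$, take the interval from $10Nv+\xi'$ to $10N(v+1)+\zeta$ on level $h'$. On level $h$, take the interval with the same midpoint that starts at $10Nv+\xi$. The latter extends beyond the main slot and meets no other slot, as there is no slot $(v+1,h)$. This brick is hit exactly if
$$x\ge\xi\quad\text{or}\quad x'\ge\xi'\quad\text{or}\quad z\le\zeta, \tag{3}$$
where $z$ is the value of the connector $(v+1,h')$. The mirror image of the brick expresses
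$$x\le\xi\quad\text{or}\quad x'\le\xi'\quad\text{or}\quad z\ge\zeta \tag{4}$$
for the connector $(v-1,h')$. The third alternative disappears if $\zeta=0$ in (3) or $\zeta=N+1$ in (4), whether or not the connector exists.

For each auxiliary slot and all $y=1,\dots,N$, impose
$$(x\ge y+1\ \text{ or }\ x'\ge N+1-y)\quad\text{and}\quad(x\le y-1\ \text{ or }\ x'\le N+1-y).$$
Together these conditions are equivalent to $x'=N+1-x$. Under this equation,
$$x\ne y\iff(x\ge y+1\text{ or }x'\ge N+2-y)\iff(x\le y-1\text{ or }x'\le N-y).$$
With one brick for each $y$, we can thus use (3) to bound a connector on the right from above by an arbitrary function of $x$. Likewise, (4) bounds a connector on the left from below.

For the connector between $(i,j)$ and $(i+1,j)$ we require
$$N+1-a_{i+1,j}(x_{i+1,j})\le z\le N+1-a_{ij}(x_{ij}).$$
Such a $z$ exists exactly if $a_{ij}(x_{ij})\le a_{i+1,j}(x_{i+1,j})$. The other connectors treat the second coordinates in the same way. QED

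**Theorem 4** *Let $\kappa(T)=\infty$. Then the graphs $H(S)$ have unbounded treewidth, and (SL$_T$) is not polynomially solvable unless FPT = W[1].*

Proof: The existence of a chain of length $K$ is a first-order statement over $\mathbb Q$. By quantifier elimination, such a chain with algebraic data can be computed in a time depending only on $K$.

Place stops at $1,\dots,K$ on each level. Apply Lemma 3 to the bricks $[t,t+1]$ on one level and $\{t\},\{t\}$ on consecutive levels. The resulting disks show that $H(S)$ contains a $K\times K$ grid.

Given an instance of Grid Tiling with ≤, compute a chain of length $4k$ and turn the bricks of Lemma 4 into disks. Ask whether they can be hit with as many stops as there are slots.

A tiling gives such a set of stops. Conversely, the slot disks meet $T$ in disjoint sets, so a solution has exactly one stop in each of them and none elsewhere. Round each stop to a nearest integer point of its level. By Lemma 3, the rounded point lies in every brick whose disk contained the stop. Hence a tiling exists.

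The reduction takes time $F(k)\,n^{O(1)}$ for a computable function $F$. A polynomial algorithm for (SL$_T$) would therefore put a W[1]-hard problem in FPT. QED

This completes the proof of Theorem 1.

## 6 Straight and circular tracks

If a disk touches two lines, its touching points are equally far from their crossing point or, for parallel lines, lie on a common perpendicular. A network on two lines therefore has $\kappa(T)\le3$ and is polynomial for every angle. With three segments, arithmetic enters.

**Theorem 5** *Let $T$ be a finite union of bounded segments with rational endpoints.*

1. *If all ratios of segment lengths are rational, then (GSL$_T$) and (SL$_T$) are polynomially solvable.*
2. *Suppose that three of the segments form a triangle, and that each extends beyond both of its vertices by at least half the perimeter. If the lengths of two of them have an irrational ratio, then (SL$_T$) is NP-hard.*

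Proof: 1. Let all lengths be rational multiples of $\ell$. Give each supporting line an arclength coordinate with a rational point as origin. Its rational points then have coordinates in $\ell\mathbb Q$.

Crossing points of these lines are rational, and so are orthogonal projections of rational points onto them. Consecutive points of a chain thus have coordinates related by $t'=\pm t+\beta$, where $\beta$ comes from a fixed finite subset of $\ell\mathbb Q$. This subset lies in $\delta\mathbb Z$ for some $\delta>0$. All points of a chain have coordinates in $\pm t_0+\delta\mathbb Z$, where $t_0$ is the coordinate of $p_0$. As $T$ is bounded, $\kappa(T)$ is finite.

2. Let $ABC$ be the triangle, and let $x,y,z$ be the lengths of the tangents from $A,B,C$ to its incircle. Each side length is a rational multiple of the length of its segment. So $x,y,z$ do not all have rational ratios, and we may assume that $y/z$ is irrational. Put $a=|BC|=y+z$.

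Let $F$ consist of the lines $AB$ and $AC$ and the side $BC$. We use only disks that meet $F$ in two points of tangency and nowhere else.

Take the point of $BC$ at distance $t$ from $B$. The incircle touches $BC$ at $t=y$, and the excircle opposite $A$ touches it at $t=z$. Shrinking these circles towards $B$ or $C$ gives the disks in the table. The second touching point lies on a ray from $A$, at distance $x+d$ from $A$.

| side of $BC$ | range | ray | $d$ |
|---|---|---|---|
| inner | $0<t<y$ | $AB$ | $y-t$ |
| inner | $y<t<a$ | $AC$ | $t-y$ |
| outer | $0<t<z$ | $AB$ | $y+t$ |
| outer | $z<t<a$ | $AC$ | $z+a-t$ |

Put $\theta=t$ on the outer side and $\theta=-t$ on the inner side. Put $\omega=d$ on $AB$ and $\omega=-d$ on $AC$. All four rows then read
$$\omega\equiv\theta+y\pmod{2a}.$$

Start at $\theta$ and pass through the corresponding disk to $\omega$. Three disks inscribed in the other three angles at $A$ lead around $A$ to $-\omega$. A fifth disk leads back to $BC$, arriving at $-\omega-y$. Changing to the other side of $BC$ changes the sign. One round is therefore the rotation
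$$\theta\mapsto\theta+2y\pmod{2a}.$$
Since $y/a$ is irrational, this rotation has no periodic point. All points used lie on $T$, because $x+d<x+a$, which is half the perimeter.

Only $O(K)$ starting values lead within $K$ steps to a node or to an end of one of the ranges. We can thus find a rational start avoiding them in polynomial time. Each point of $F$ has at most one of our disks on each side, so a repeated point would make the walk periodic. The walk is therefore a chain of length $K$.

Its data lie in a fixed number field and have bit length polynomial in $K$. With arclength coordinates in the proof of Lemma 3, the quadratic coefficients equal $1$ and $\sigma_i=\pm1$. The other constants are controlled by the distances between chain points, their distances to the nodes and to other tracks, and the positive values $g_i(p_j)$. All of these are at least $2^{-K^{O(1)}}$. So the reduction of Theorem 4 runs in polynomial time. QED

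**Corollary 1** *For three segments with rational endpoints that form a triangle and are as long as in Theorem 5, (SL$_T$) is polynomial if the side lengths of the triangle have rational ratios, and NP-hard otherwise.*

Curvature alone can also change the complexity.

**Corollary 2** *Let a network $T$ consist of three branches leaving a common point, with all three angles between consecutive branches strictly between $0$ and $\pi$. If all branches are straight, (SL$_T$) is polynomial. If two are straight and one is a circular arc, it is not polynomial unless FPT = W[1].*

Proof: In the first case all points of a chain are equally far from the junction, so $\kappa(T)\le2$.

In the second case, invert at the junction. The branches become half-lines whose directions $u_1,u_2,u_3$ positively span the plane. Exactly two of their supporting lines pass through the center of inversion. The three lines thus form a triangle, which the directions orient cyclically.

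Far from the triangle, pass from one half-line to the next through a disk inscribed in the wedge spanned by $u_i$ and $u_j$ at the crossing point of their lines. In one of the two cyclic directions, each round moves the touching point outwards by the perimeter of the triangle. Each disk avoids the center of inversion and the far part of the third half-line. Inverting back gives arbitrarily long chains. QED

## 7 Conclusion

Assuming FPT ≠ W[1], one geometric quantity decides whether Euclidean stop location with individual radii is polynomial on a fixed semialgebraic network. Several questions remain open.

- Lemma 2 gives no explicit bound, so the exponent of Algorithm 1 is an unspecified constant depending on $T$.
- We do not know whether the finiteness of $\kappa(T)$ is decidable.
- We proved NP-hardness only for the networks in part 2 of Theorem 5. For general curves, a chain of length $K$ might need more than polynomially many bits.
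- Other norms lead to other chains and would need their own classification.
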